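# The accuracy of the weighted bootstrap for $L_p$ distances between two kernel density estimators

Claude

*Autonomous unpublished manuscript*

We bound the Kolmogorov distance between the law of the $L_p$ distance ($1\le p<\infty$) of two kernel density estimators on $\mathbb R^d$ and its conditional weighted bootstrap law. The densities are bounded but need not be smooth, the kernel is bounded with compact support, and the sample sizes are comparable. The distance is taken against a bounded integrable function which, like the densities, is bounded below on some cube. Under the null hypothesis, a two-point choice of bootstrap weights gives an error of order $(nh^d)^{-1/2}$, up to a logarithmic factor and an arbitrarily high power of the bandwidth $h$. No estimator of the null law improves on the order $(nh^d)^{-1/2}$ over a segment of comparable densities along which the leading term of the mean varies. For $p>1$, every normal approximation has an error of order at least $h^{d/2}$ when $nh^{2d}$ exceeds a power of $\log n$. General weights with an exponential moment add an explicit bias term, which enters both the upper and the lower bound.

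**Keywords:** Kernel density estimator, weighted bootstrap, two-sample problem, Kolmogorov distance, minimax rate.

**Mathematics Subject Classification:** 62G07; 62G09; 62E17

## 1 Introduction

Consider independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ from densities $f_1$ and $f_2$ on $\mathbb R^d$. Given a kernel $K$ and a bandwidth $h$, write $K_t(x)=K((t-x)/h)$. The kernel estimators $f_{1,n}(t)=(nh^d)^{-1}\sum_iK_t(X_i)$ and $f_{2,m}(t)=(mh^d)^{-1}\sum_iK_t(Y_i)$ lead to the statistic

$$I_{m,n}(p)=\int|f_{1,n}(t)-f_{2,m}(t)|^p\,w(t)\,dt,\qquad 1\le p<\infty, \tag{1}$$

for testing $H_0:f_1=f_2$.

Central limit theorems (CLTs) for $L_p$ norms of kernel estimators are due to Csörgő and Horváth (1988), Horváth (1991), Beirlant and Mason (1995), and Giné, Mason and Zaitsev (2003). Zaitsev (2003) gave rates of normal approximation for $p=1$. Bootstrap CLTs for one sample were proved by Mojirsheibani (2007) and Liu and Mojirsheibani (2015). The closest work is that of Mojirsheibani and Pouliot (2017). For $d=1$, smooth $f_1=f_2$ and $nh^3\to\infty$, they proved an unconditional CLT for a weighted bootstrap version of (1). When $w$ is the unknown common density, they require $nh^3/\log\log n\to\infty$. In their simulations the bootstrap is far more accurate than the normal limit, and its accuracy depends on the weights. A CLT explains neither observation.

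For quadratic kernel statistics, Edgeworth expansions are available; see Gao and Gijbels (2008) for regression. For general $p$ there are bounds for $\ell_p$ norms of high-dimensional sums (Giessing and Fan (2020)) and bootstrap couplings (Horváth, Kokoszka and Steinebach (2000), Cattaneo, Masini and Underwood (2026)). However, the relative spread of (1) is only $h^{d/2}$. Even a coupling with relative error $(nh^d)^{-1/2}$ therefore gives only $(nh^{2d})^{-1/2}$ when it is used through the triangle inequality.

In this paper we show that the error of the conditional bootstrap law is governed by $(nh^d)^{-1/2}$ and by one deterministic bias. Under $H_0$ we give weights for which the bias vanishes for every $p$. For known $w$, the resulting bootstrap is consistent as soon as $h\to0$ and $nh^d$ exceeds a power of $\log n$. When $h$ is a power of $n$, it is also minimax optimal up to a logarithmic factor. No smoothness of $f_1$, $f_2$, $K$ or $w$ is needed.

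## 2 Main results

### 2.1 *Background*

Throughout, $0<h\le1/3$ and $\lambda:=nh^d\ge1$. We fix a constant $A\ge1$ and an arbitrary positive integer $k$.

**Condition $(\mathcal K)$**
The kernel $K$ is bounded and measurable, vanishes outside $[-1,1]^d$, and satisfies $\int K=1$.

**Condition $(\mathcal F)$**
(i) $f_1,f_2\le A$, $\;0\le w\le A$ and $\int w\le A$.
(ii) $f_1,f_2,w\ge1/A$ on some cube $Q$ of side $1/A$.
(iii) $1/A\le m/n\le A$.

The letters $c,C$ denote positive constants that depend only on $d,p,K,A,k$ and may change from line to line. We write $N$ for a standard normal variable, $\Phi$ for its distribution function, and $d_K$ for the Kolmogorov distance. To cover $f_1\ne f_2$ as well, we use

$$J_{m,n}(p)=\int|f_{1,n}-f_{2,m}-E(f_{1,n}-f_{2,m})|^p\,w\,dt, \tag{2}$$

which equals $I_{m,n}(p)$ under $H_0$. Our basic error term is

$$\rho=C\Big\{\frac{(\log(1/h))^C}{\sqrt{nh^d}}+h^k\Big\}. \tag{3}$$

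The first theorem gives the two benchmarks against which the bootstrap will be measured.

**Theorem 1** *Suppose that conditions $(\mathcal K)$ and $(\mathcal F)$ hold.*

*(i) If $p>1$, then for all $a\in\mathbb R$ and $b>0$,*
$$d_K\big(J_{m,n}(p),\,a+bN\big)\ge c\,h^{d/2}-\rho .$$

*(ii) Let $p\ge1$. Fix $w$ and a pair of densities $g_0,g_1$ satisfying $(\mathcal F)$, with $g_0/A\le g_1\le Ag_0$ and $\int g_0^{p/2}w\ne\int g_1^{p/2}w$. Let $P_\vartheta$ correspond to $f_1=f_2=(1-\vartheta)g_0+\vartheta g_1$. If $h\to0$ and $nh^d\to\infty$, there is $c'>0$ such that, for all large $n$ and every estimator $\widehat H$ based on the two samples,*
$$\sup_{0\le\vartheta\le1}P_\vartheta\Big\{\sup_x\big|\widehat H(x)-P_\vartheta(I_{m,n}(p)\le x)\big|\ge\frac{c'}{\sqrt{nh^d}}\Big\}\ge c' .$$

The proof is in the Appendix. Part (i) shows that better centring and scaling constants cannot repair the normal approximation.

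### 2.2 *The weighted bootstrap and its error*

Let $\delta_1,\dots,\delta_n$ and $\delta_1',\dots,\delta_m'$ be random weights with averages $\bar\delta$ and $\bar\delta'$. The bootstrap statistic of Mojirsheibani and Pouliot (2017) is

$$\widehat I_{m,n}(p)=\int\Big|\frac1{nh^d}\sum_{i=1}^n(\delta_i-\bar\delta)K_t(X_i)-\frac1{mh^d}\sum_{i=1}^m(\delta'_i-\bar\delta')K_t(Y_i)\Big|^pw(t)\,dt. \tag{4}$$

We allow the weights of the two samples to have different laws, which may depend on $m$ and $n$. There is no loss in centring them.

**Condition $(\mathcal M)$**
The sequences $(\delta_i)$ and $(\delta_i')$ are each iid, and are independent of each other and of the data. They have mean zero and variances $s_1^2,s_2^2\ge1/A$, and $Ee^{|\delta_1|/A}\le2$, $Ee^{|\delta'_1|/A}\le2$. Either $s_1=s_2=1$, or else $f_1=f_2$ and $s_1^2/n+s_2^2/m=1/n+1/m$.

The second possibility admits the *relabelling weights*

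$$\delta_1=\begin{cases}1&\text{w.p. } n/(m+n)\\-n/m&\text{w.p. } m/(m+n),\end{cases}\qquad
\delta'_1=\begin{cases}1&\text{w.p. } m/(m+n)\\-m/n&\text{w.p. } n/(m+n),\end{cases} \tag{5}$$

for which $s_1^2=n/m$ and $s_2^2=m/n$. They reassign each observation independently to one of the two samples, in imitation of a random permutation. For $m=n$ they are Rademacher weights, whose exactness for two Poisson processes was exploited by Fromont, Laurent and Reynaud-Bouret (2013).

To define the bias, extend the data and the weights to infinite sequences. Let $N_1,N_2$ be Poisson variables with means $n,m$, independent of each other and of these sequences. Put
$$\Lambda(t)=\frac1{nh^d}\sum_{i\le N_1}K_t(X_i)-\frac1{mh^d}\sum_{i\le N_2}K_t(Y_i),$$
and let $\Lambda^*(t)$ be the same expression with the summands multiplied by $\delta_i$ and $\delta_i'$, respectively. Define

$$\beta=h^{-d/2}\lambda^{p/2}\int\big\{E|\Lambda^*(t)|^p-E|\Lambda(t)-E\Lambda(t)|^p\big\}w(t)\,dt, \tag{6}$$

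and
$$v(t)=h^{-d}\int K_t^2\Big(f_1+\frac nmf_2\Big)dx,\qquad B=\int\big(v+\lambda^{-1}\big)^{p/2-1}w\,dt .$$
Let $P^*$ and $E^*$ be conditional on the data, and set
$$\Delta=\sup_x\big|P^*(\widehat I_{m,n}(p)\le x)-P(J_{m,n}(p)\le x)\big| .$$

**Theorem 2** *Let $1\le p<\infty$ and suppose that conditions $(\mathcal K)$, $(\mathcal F)$ and $(\mathcal M)$ hold. Then, with probability at least $1-Ch^k$,*

$$c\min(1,|\beta|)-\rho\ \le\ \Delta\ \le\ C|\beta|+\rho . \tag{7}$$

*If $f_1=f_2$ and the weights are given by (5), then $\beta=0$ for every $p$. If $p=2$, then $\beta=0$ for all weights. In every case,*

$$|\beta|\le\frac{CB}{nh^{3d/2}} . \tag{8}$$

**Corollary 1** *Under the same conditions and $H_0$, the bootstrap p-value $\widehat\pi=P^*(\widehat I_{m,n}(p)\ge I_{m,n}(p))$ satisfies*
$$\sup_{0\le\alpha\le1}|P(\widehat\pi\le\alpha)-\alpha|\le C|\beta|+\rho .$$

When $w$ is the unknown common density $f$, it is replaced in (4) by the pooled estimator $f_{m+n}=(nf_{1,n}+mf_{2,m})/(m+n)$. Denote the resulting statistic by $\widetilde I_{m,n}(p)$, and put $H=\int\min(\sqrt v,\sqrt\lambda\,v)\,dt$.

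**Theorem 3** *Let $1\le p<\infty$ and $f_1=f_2=w=f$, and suppose that conditions $(\mathcal K)$, $(\mathcal F)$ and $(\mathcal M)$ hold. Then, with probability at least $1-Ch^k$,*
$$\sup_x\big|P^*(\widetilde I_{m,n}(p)\le x)-P(I_{m,n}(p)\le x)\big|\le\frac{C(B+H)}{nh^{3d/2}}+\frac{C(\log(1/h))^C}{h^{d/2}}\int|Ef_{m+n}-f|+\rho .$$

## 3 Examples

First suppose that $H_0$ holds, that $w$ is known, and that $h^d=n^{-a}$ with $0<a<1$. For large $k$, Theorems 1 and 2 give the following orders. Logarithms are omitted from the upper bounds.

| Approximation | Kolmogorov error |
|---|---|
| Any normal law ($p>1$, $a<1/2$) | at least $n^{-a/2}$ |
| Bootstrap with unit-variance weights ($B$ bounded) | at most $n^{-(1-a)/2}+n^{-(1-3a/2)}$ |
| Bootstrap with the weights (5) | at most $n^{-(1-a)/2}$ |
| Any estimator, in the sense of Theorem 1(ii) | at least $n^{-(1-a)/2}$ |

For $d=1$ and $h=n^{-1/5}$, the comparison is between $n^{-1/10}$ for the normal law and $n^{-2/5}$ for the bootstrap.

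Next take $p=4$, small $h$, and a common unit-variance law for all the weights. The variables $\Lambda(t)$ and $\Lambda^*(t)$ have the same variance, and their fourth cumulants differ by the factor $E\delta_1^4$. Hence $\beta$ is of exact order $(E\delta_1^4-1)/(nh^{3d/2})$, so the order in (8) is attained. By (7), Gaussian and exponential weights are then inconsistent for $a\ge2/3$, whereas under $H_0$ the weights (5) work for every $a<1$.

**Remark A**

Since $v\le C$ and $\int v\le C$, we always have $B+H\le C\sqrt\lambda$. The corresponding terms in Theorems 2 and 3 are therefore at most $C(nh^{2d})^{-1/2}$. Also, $B\le C$ if $p\ge2$, or if $f_1\ge1/A$ within sup-distance $h$ of the support of $w$.

In Theorem 3, both $B$ and $H$ stay bounded if $f$ has a moment of order greater than $d$ and $|K|$ is bounded below near the origin. Indeed, the Cauchy–Schwarz inequality then bounds $\int\sqrt v$. The averages $\bar f$ of $f$ over a grid of side $ch$ satisfy $\bar f\le Cv$, so $B\le C\int f\bar f^{-1/2}=C\int\bar f^{1/2}\le C\int\sqrt v$.

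**Remark B**

Whenever the bounds tend to zero, any CLT for $J_{m,n}(p)$ holds conditionally, and so unconditionally, for the bootstrap statistic. For known $w$ and any weights satisfying $(\mathcal M)$, it is enough that $h\to0$ and $nh^{2d}\to\infty$. In Theorem 3 with $d=1$, the same is enough if $f$ has bounded variation, because then $\int|Ef_{m+n}-f|=O(h)$.

We have not optimized the power of the logarithm, and Theorem 1(i) leaves $p=1$ open. Theorem 1(ii) concerns estimation of the null law. It does not bound the level error of a test, which a permutation test can remove altogether.

### PROOF OF THEOREM 2

We first remove the dependence caused by the fixed sample sizes and by $\bar\delta,\bar\delta'$. This follows the Poissonization idea of Horváth (1991) and Beirlant and Mason (1995). We then compare characteristic functions with Gaussian ones, and restore the dependence by Fourier inversion. Both statistics turn out to be close in law to translates of a single variable $\Gamma$, and $\beta$ is essentially the difference between the two translations.

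*Conventions.* Put $M=h^{-d}$, $L=\log M$ and $\varepsilon=\lambda^{-1/2}+M^{-k-1}$. Then $n=\lambda M$, and $L^C\varepsilon\le\rho$ after enlarging the constant in (3). Since (7) is trivial when $\rho\ge1$, we may assume that $M$ is large and that $L^C\varepsilon$ is below any required constant, for each $C$ that arises. In particular, $\lambda\ge L^2$.

A quantity is *negligible* if it is $O(M^{-j})$ for every $j$. We write $\xi\preceq b$ if $\|\xi\|_q\le(Cq)^Cb$ for all $q\ge2$. Such bounds can be added, multiplied and integrated. Taking $q=L^2$ shows that $P(|\xi|>L^Cb)$ is then negligible. By Burkholder's inequality,

$$\textstyle\xi_j\preceq b_j\text{ for martingale differences }\xi_j\quad\Longrightarrow\quad\sum\xi_j\preceq(\sum b_j^2)^{1/2}. \tag{9}$$

Enumerate the cells of the grid of side $h$ as $D_1,D_2,\dots$. Let $D_j^l$ be the cube of side $(2l+1)h$ concentric with $D_j$. Write $(n_1,n_2)=(n,m)$, $(Z_{1i},\delta_{1i})=(X_i,\delta_i)$ and $(Z_{2i},\delta_{2i})=(Y_i,\delta_i')$. Let $F_r$ and $\widehat F_r$ be the true and empirical laws of sample $r$. Let $\mathcal E$ be the event that, for $r=1,2$:

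- $\widehat F_r(D_j)\le C/M$ for all $j$;
- in each cell contained in $Q$, both outer thirds in the first coordinate have $\widehat F_r$-mass at least $c/M$;
- $\sup_j|(\widehat F_r-F_r)(D_1\cup\dots\cup D_j)|\le Ln^{-1/2}$.

The complement of $\mathcal E$ has negligible probability. For the first item, sum the bound $P(\mathrm{Bin}(n_r,\pi)\ge x)\le(en_r\pi/x)^x$ over the cells, which gives $CMe^{-\lambda}$. For the other two, use the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities.

*Three noises.* We use pairs $W=(W_1,W_2)$ of independent centred random measures, each with independent values on disjoint sets. The variance measure of $W_r$ is denoted by $\nu_r$.

- The *Poisson noise* is $W_r(D)=n_r^{-1/2}\{\sum_{i\le N_r}1_D(Z_{ri})-n_rF_r(D)\}$. Here $\nu_r=F_r$, and we put $s_r=1$.
- The *bootstrap noise* is $W_r(D)=n_r^{-1/2}\sum_{i\le n_r}\delta_{ri}1_D(Z_{ri})$, with the data held fixed in $\mathcal E$. Here $\nu_r=s_r^2\widehat F_r$.
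- The *Gaussian partner* of either is Gaussian white noise with $\nu_r=s_r^2F_r$.

Superscripts $P$, $*$ and $G$ distinguish them when needed. Bounds for the bootstrap noise depend on the data. We call such a bound $e$ *small* if $e1_{\mathcal E}\preceq L^C\varepsilon$ with respect to the data. By Minkowski's inequality, an integral of uniformly small quantities against a nonrandom measure of mass at most $L^C$ is small.

Put $\gamma_1=1$, $\gamma_2=-\sqrt{n/m}$, $\widehat a_r=\gamma_rf_{r,n_r}$ and $a=E\widehat a$. For $y\in\mathbb R^2$ define
$$S(t)=\sqrt M\sum_r\gamma_r\int K_t\,dW_r,\qquad V=W(\mathbb R^d),\qquad S_y=S-M^{-1/2}\,y\cdot a,$$
$$T(S)=\sqrt M\int|S|^pw,\qquad T_y=T(S_y),\qquad\mu(y)=ET_y .$$
On $D_j^l$, the field $S$ depends only on the noise in $D_j^{l+1}$. By $(\mathcal M)$ we have $\operatorname{Var}S^G(t)=v(t)\le C$, and the Cauchy–Schwarz inequality gives $|a(t)|\le C\sqrt{v(t)}$.

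Let $\mathcal J$ and $\mathcal I$ denote (2) and (4) multiplied by $\sqrt M\lambda^{p/2}$. Then $\mathcal J$ is the value of $T_0^P$ at $(N_1,N_2)=(n,m)$, and $\mathcal I=T(S^*-M^{-1/2}V^*\cdot\widehat a)$.

For each noise, Bernstein's inequality gives

$$\textstyle\int\phi\,dW_r\preceq(\int\phi^2d\nu_r)^{1/2}+n^{-1/2}\sup|\phi| . \tag{10}$$

Thus $V\preceq1$, $\sqrt MW(D_j)\preceq1$, and $S_y(t)\preceq1$ for $|y|\le L$. We also use

$$\big||x|^p-|x'|^p\big|\le p\,|x-x'|\,(|x|+|x'|)^{p-1}. \tag{11}$$

The next result is stated in the coupling form given by Strassen's theorem. It places no restriction on the covariance.

**Lemma 1** *[Zaitsev (1987; Theorem 1.1).] Let $\xi_i$ be finitely many independent centred vectors in $\mathbb R^l$. Suppose that, for all $u,u'\in\mathbb R^l$ and $j\ge3$,*
$$|E\langle\xi_i,u'\rangle^2\langle\xi_i,u\rangle^{j-2}|\le\tfrac12j!\,(\tau|u|)^{j-2}E\langle\xi_i,u'\rangle^2 .$$
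*Then for each $x>0$, the sum $\sum\xi_i$ can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $C_l\exp\{-x/(C_l\tau)\}$.*

**Lemma 2** *Let $\phi_1,\phi_2:\mathbb R^d\to\mathbb R^l$, with $l\le C$, be bounded by $C$ and vanish outside some $D_j^1$. Let $\zeta=\sqrt M\sum_r\int\phi_r\,dW_r$ for the Poisson or bootstrap noise, and let $\zeta^G$ be its Gaussian partner. Denote their covariances by $\widehat\Sigma$ and $\Sigma$. Then, with respect to the data,*

$$\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|\preceq\lambda^{-1/2}, \tag{12}$$

*and this also holds for samples of sizes $N_1,N_2$. Hence $e=L^2(\varepsilon+\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|)$ is small. There is a coupling for which $P(|\zeta-\zeta^G|>e)$ is negligible and $\|\zeta-\zeta^G\|_2\le Ce$.*

*Proof.* For the Poisson noise, $\widehat\Sigma=\Sigma$. For the bootstrap noise, $\widehat\Sigma=\sum b_{ri}b_{ri}^\top$ with $|b_{ri}|\le C\lambda^{-1/2}$, and $E\widehat\Sigma=\Sigma$.

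Add $\lambda^{-1}I$ to both matrices to obtain $\widehat\Sigma_1$ and $\Sigma_1$. This changes the square roots by $O(\lambda^{-1/2})$. The matrix $R=\widehat\Sigma_1^{1/2}-\Sigma_1^{1/2}$ solves $\widehat\Sigma_1^{1/2}R+R\Sigma_1^{1/2}=\widehat\Sigma-\Sigma$. Writing this equation in the two eigenbases gives, in the Frobenius norm,
$$\|R\|\le\|(\widehat\Sigma-\Sigma)\Sigma_1^{-1/2}\| .$$
The summands $b_{ri}b_{ri}^\top\Sigma_1^{-1/2}$ have norm at most $C\lambda^{-1/2}$. Their second moments add up to at most $C\lambda^{-1}\operatorname{tr}(\Sigma_1^{-1}\Sigma)\le C/\lambda$. Bernstein's inequality now gives (12).

Lemma 1 applies to $\zeta$ with $\tau=C\lambda^{-1/2}$. In the Poisson case, apply it to binomial approximations, whose summands are bounded by $C\lambda^{-1/2}$, and pass to the limit. Taking $x=L^2\lambda^{-1/2}$ couples $\zeta$ with $\widehat\Sigma^{1/2}\mathbf N$, where $\mathbf N$ is standard normal. Set $\zeta^G=\Sigma^{1/2}\mathbf N$. This gives the probability bound. The $L_2$ bound follows because both vectors have bounded fourth moments. □

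The following lemma is proved in the Appendix.

**Lemma 3** *Let $\xi=\sum\xi_i$ have variance $\sigma^2$, where the $\xi_i$ are independent and centred, with $E|\xi_i|^j\le C_j\tau^{j-2}E\xi_i^2$ for all $j\ge3$. Then*
$$\big|E|\xi|^p-\sigma^pE|N|^p\big|\le C\tau^2(\sigma+\tau)^{p-2}.$$

Now put $\psi(u,\theta,y)=E\exp\{iu(T_y-\mu(0))+i\theta\cdot V\}$ for $u\in\mathbb R$ and $\theta,y\in\mathbb R^2$. The next lemma takes the place of Cramér's condition. Its first step, conditioning on separating regions, is familiar from Götze and Hipp (1983).

**Lemma 4** *For each of the three noises, if $|y|\le L$ and $u^2+|\theta|^2\le cn$, then*
$$|\psi(u,\theta,y)|\le2\exp\{-c\min(u^2+|\theta|^2,M)\}.$$

*Proof.* Select at least $cM$ cells $D_j$ whose cubes $D_j^2$ are disjoint and contained in $Q$. Condition on the noise outside the selected cells. On $D_j^1$ write $S_y=x_j+U_j$, where $U_j$ is the contribution of $D_j$. Put $\|x\|_{(j)}^p=M\int_{D_j^1}|x|^pw$.

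Call $j$ *good* if $\|x_j\|_{(j)}\le A_1$. These events are independent, and each has probability at least $1/2$ if the constant $A_1$ is large. So at least $cM$ cells are good, except with probability $e^{-cM}$.

Write $(u,\theta)=s\sqrt M(\alpha,\alpha')$ with $s>0$ and $\alpha^2+|\alpha'|^2=1$. Conditionally, $uT_y+\theta\cdot V$ is a constant plus the sum of the independent variables $s\Upsilon_j$, where
$$\Upsilon_j=\alpha\|x_j+U_j\|_{(j)}^p+\alpha'\cdot\xi_j,\qquad\xi_j=\sqrt MW(D_j).$$
It suffices to show that, for good $j$,

$$|Ee^{is\Upsilon_j}|^2\le1-c\min(s^2,1)\qquad\text{when } s^2\le c\lambda. \tag{13}$$

We first prove that $\operatorname{Var}\Upsilon_j\ge c$. Let $z(t)$ be the first coordinate of $t$, rescaled affinely so that it runs over $[0,1]$ on $D_j$. Put
$$\ell=M\int U_j(t)z(t)\,dt=\sqrt M\sum_r\gamma_r\int_{D_j}\Big(z(x)+\int t_1K(t)\,dt\Big)W_r(dx).$$
Since $w\ge1/A$ on $D_j^1$, we have $|\ell|\le C\|U_j\|_{(j)}$. Each $\nu_r$ gives mass at least $c/M$ to both outer thirds of $D_j$. Hence the covariance matrix of $(\ell,\xi_j)$ has its eigenvalues in $[c,C]$.

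The standard deviation of $\Upsilon_j$ is therefore at least $c|\alpha'|-C|\alpha|$. This settles the case $|\alpha|\le\alpha_0$, for a small constant $\alpha_0$. For $|\alpha|>\alpha_0$, consider the events
$$\{|\xi_j|\le A_2,\ \|U_j\|_{(j)}\le A_2\}\qquad\text{and}\qquad\{|\xi_j|\le A_2,\ \ell\ge A_3\}.$$
Choose $A_2$ so that the first has probability at least $1/2$. Then choose $A_3$ so large that the values of $\Upsilon_j$ on the two events are at least $1$ apart. By Lemma 1, the second event has probability at least $c$, because $\lambda$ is large. Thus $\operatorname{Var}\Upsilon_j\ge c$.

For an integer $1\le\kappa\le\lambda$, split the noise in $D_j$ into $\kappa$ independent pieces, each with variance measure of mass at most $C/(M\kappa)$. For the Poisson and Gaussian noises use infinite divisibility. For the bootstrap noise, divide the observations into groups. Let $\Upsilon_j^{(l)}$ be obtained by resampling piece $l$.

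By (10) and (11), $E(\Upsilon_j-\Upsilon_j^{(l)})^4\le C\kappa^{-2}$ for every $l$. By the Efron–Stein inequality, $E(\Upsilon_j-\Upsilon_j^{(l)})^2\ge c/\kappa$ for some $l$. For this $l$, Jensen's inequality conditional on the other pieces gives
$$|Ee^{is\Upsilon_j}|^2\le E\cos\{s(\Upsilon_j-\Upsilon_j^{(l)})\}\le1-cs^2/\kappa+Cs^4/\kappa^2 .$$
Taking $\kappa=\lceil C's^2\rceil$ with $C'$ large proves (13). □

**Lemma 5** *For the Poisson and bootstrap noises, $|\psi(u,\theta,y)-\psi^G(u,\theta,y)|$ is small, uniformly in $|u|,|\theta|,|y|\le L$.*

*Proof.* We use Lindeberg's replacement method, one cell at a time. Hybrid $j$ has the Gaussian noise on $D_1,\dots,D_j$ and the given noise elsewhere. Computing all moments in hybrid $j$, put
$$\Psi_j=\exp\Big\{\tfrac12\operatorname{Var}(\theta\cdot V)-\tfrac12\sum_rs_r^2\theta_r^2\Big\}\,E\exp\{iu(T_y-ET_y)+i\theta\cdot V\}.$$
The first factor is at most $\exp(CL^3n^{-1/2})\le C$, by the third property of $\mathcal E$. It equals $1$ for $j=0$ and tends to $1$ as $j\to\infty$. Thus $\Psi_0$ and, by dominated convergence, $\lim_j\Psi_j$ are $\psi$ and $\psi^G$ with the centrings $\mu(0),\mu^G(0)$ replaced by $\mu(y),\mu^G(y)$.

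In hybrid $j-1$ define
$$U=u\sqrt M\int_{D_j^1}(|S_y|^p-E|S_y|^p)\,w,\qquad\chi=\exp\{i\theta\cdot W(D_j)+\tfrac12\operatorname{Var}(\theta\cdot W(D_j))\}.$$
Let $U'$ and $\chi'$ be their counterparts in hybrid $j$. Let $E_j$ integrate out the noise in $D_j$. Then
$$\Psi_{j-1}-\Psi_j=E\big[\Xi\,E_j(\chi e^{iU}-\chi'e^{iU'})\big],$$
where $\Xi$ collects the remaining factors. It does not involve the noise in $D_j$, and $|\Xi|,|\chi|,|\chi'|\le C$.

Expand $e^{iU}$ and $e^{iU'}$ in the powers $l<2k+4$. We have $\int_{D_j^1}w\le C/M$ and $\sum_j\int_{D_j^1}w\le C$. Hence the remainders add up over $j$ to at most $L^CM^{-k-1}$.

For $l=0$ we have $E\chi'=1$. Expanding the logarithm of the characteristic function gives $|E\chi-1|\le CL^3n^{-1/2}\sum_r\nu_r(D_j)$. These terms add up to at most $CL^3n^{-1/2}$.

For $l\ge1$, write $U^l$ as an integral over $\mathbf t=(t_1,\dots,t_l)\in(D_j^1)^l$. Both the integrand and $\chi$ involve the noise in $D_j$ only through a vector $\zeta\in\mathbb R^{l+2}$. This vector consists of $\sqrt MW(D_j)$ and the contributions of $D_j$ to $S(t_1),\dots,S(t_l)$. By Fubini's theorem, we may use the coupling of Lemma 2 separately for each $\mathbf t$, independently of the remaining noise. Let $e_j(\mathbf t)$ be its error, and put
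$$\eta_{jl}=\int_{(D_j^1)^l}e_j(\mathbf t)\,w(t_1)\cdots w(t_l)\,d\mathbf t .$$
Then $M^{l-1}\sum_j\eta_{jl}$ is small.

Under this coupling, the constants $E|S_y(t_i)|^p$ of the two hybrids differ by at most $Ce_j(\mathbf t)$. Also, $\|\chi-\chi'\|_2\le CL^2M^{-1/2}e_j(\mathbf t)$, and both $\chi-1$ and $\chi'-1$ are $\preceq LM^{-1/2}$. Hence (11) and Hölder's inequality give
$$\begin{aligned}
E|E_j(\chi U^l-\chi'U'^l)|&\le L^CM^{l/2}\eta_{jl}\qquad(l\ge2),\\
E|E_j\{(\chi-1)U-(\chi'-1)U'\}|&\le L^C\eta_{j1},\\
\|E_j(U-U')\|_2&\le L^C\sqrt M\,\eta_{j1}.
\end{aligned}$$
The first two bounds have small sums over $j$, since $l/2\le l-1$ for $l\ge2$.

For the remaining term, note that $E_j(U-U')$ has mean zero and depends only on the noise in $D_j^2$. Form $\widetilde\Xi$ by deleting from the exponent of $\Xi$ the integral over $D_j^3\setminus D_j^1$ and the term $i\theta\cdot W(D_j^2\setminus D_j)$. Then $\widetilde\Xi$ is independent of $E_j(U-U')$, and $\|\Xi-\widetilde\Xi\|_2\le CLM^{-1/2}$. Therefore
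$$|E[\Xi\,E_j(U-U')]|=|E[(\Xi-\widetilde\Xi)E_j(U-U')]|\le L^C\eta_{j1}.$$
This proves that $|\Psi_0-\lim_j\Psi_j|$ is small.

It remains to show that $\{\mu(y)-\mu(0)\}-\{\mu^G(y)-\mu^G(0)\}$ is small. With $g(x)=p|x|^{p-1}\operatorname{sgn}x$,
$$\mu(y)-\mu(0)=-\int w(t)\,y\cdot a(t)\int_0^1Eg\big(S(t)-sM^{-1/2}y\cdot a(t)\big)\,ds\,dt .$$
Couple $S(t)$ and $S^G(t)$ by Lemma 2, with error $e$. Since $g$ is nondecreasing, for $|z|\le1$ and $e\le1$ we have
$$|Eg(S(t)-z)-Eg(S^G(t)-z)|\le\int P(|S^G(t)-z-x|\le e)\,dg(x)+C\varepsilon\le\frac{Ce}{\sqrt{v(t)}} .$$
For $e>1$ the final bound is trivial. As $|a(t)|\le C\sqrt{v(t)}$, the claim follows. □

For the Gaussian noise, $\operatorname{Cov}(S(t),V_r)=M^{-1/2}s_r^2a_r(t)$ and $\operatorname{Var}V_r=s_r^2$. Hence the field $G^\circ=S_V$ is independent of $V$. Its covariance at $(t,t')$ is $M\sum_r\gamma_r^2s_r^2\operatorname{Cov}_{F_r}(K_t,K_{t'})$. By $(\mathcal M)$, both Gaussian partners therefore give the same law to
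$$\Gamma=T(G^\circ)-\mu^G(0).$$

**Lemma 6** *(a) $\Gamma\preceq1$, and $P(x\le\Gamma\le x+\eta)\le C\eta+L^C\varepsilon$ for all $x$ and all $\eta\ge0$.*

*(b) $d_K(\mathcal J-\mu^P(0),\Gamma)\le L^C\varepsilon$.*

*(c) The Kolmogorov distance between the conditional law of $\mathcal I-\mu^*(0)$ and the law of $\Gamma$ is small.*

*Proof.* Let $\varphi_\varepsilon$ be the $N(0,\varepsilon^2I)$ density in one or two dimensions, and define
$$q(x,y)=E[\varphi_\varepsilon(T_y-\mu(0)-x)\,\varphi_\varepsilon(V-y)]
=\frac1{(2\pi)^3}\int\psi(u,\theta,y)\,e^{-iux-i\theta\cdot y-\varepsilon^2(u^2+|\theta|^2)/2}\,du\,d\theta .$$
Use Lemma 5 where $|(u,\theta)|\le L$. Use Lemma 4 where $L<|(u,\theta)|\le L/\varepsilon$, which is allowed because $L/\varepsilon\le c\sqrt n$. Beyond $L/\varepsilon$, use the Gaussian factor. The last two regions contribute negligibly. Thus, uniformly in $|y|\le L$,

$$\sup_x|q(x,y)-q^G(x,y)|\ \text{ is small},\qquad q^G(x,y)\le C, \tag{14}$$

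where the second bound uses Lemma 4 on the first region as well. The same inversion in $\theta$ alone shows that $E\varphi_\varepsilon(V^P)$ is within $L^C\varepsilon$ of its Gaussian counterpart, which lies in $[c,C]$.

The function $q$ has two interpretations. Let $N\in\mathbb R$ and $\mathbf N\in\mathbb R^2$ be standard normal, independent of each other and of the noise, and put $\widetilde V=V+\varepsilon\mathbf N$.

- $q$ is the joint density of $\Theta=T_{\widetilde V}-\mu(0)+\varepsilon N$ and $\widetilde V$.
- $q(\cdot,0)/E\varphi_\varepsilon(V)$ is the density of $\Theta_0=T_0-\mu(0)+\varepsilon N$ under the probability $\bar P$ given by $d\bar P=\varphi_\varepsilon(V)\,dP/E\varphi_\varepsilon(V)$.

(a) Take the Gaussian noise. Split $T_0-\mu(0)$ over the cells into $3^d$ sums of independent terms. Then (9) gives $T_0-\mu(0)\preceq1$, and (11) gives $\Gamma\preceq1$ and $\Theta-\Gamma\preceq\varepsilon$.

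Under $\bar P$, the field $G^\circ$ keeps its law and $V\preceq\varepsilon$, so $\Theta_0-\Gamma\preceq\varepsilon$. The density of $\Theta_0$ is bounded, by (14). This proves (a). We shall use the following consequence:

$$P(|\xi-\xi'|>\eta)\le\eta\quad\Longrightarrow\quad d_K(\xi',\Gamma)\le d_K(\xi,\Gamma)+C\eta+L^C\varepsilon . \tag{15}$$

(b) The Gaussian $\Theta_0$ lies in $[-L^C,L^C]$ except with negligible probability. Integrating (14) over this interval shows that the laws of $\Theta_0^P$ and $\Theta_0^G$ under $\bar P$ are within $L^C\varepsilon$ in total variation.

For the Poisson noise, $\bar P$ changes only the law of $(N_1,N_2)$. Moreover, $\bar P(|V|>L\varepsilon)\le C\varepsilon^{-2}e^{-L^2/2}$ is negligible. Given counts with $|V|\le L\varepsilon$, we pass from $T_0$ to $\mathcal J$ by adding or deleting at most $CL\varepsilon\sqrt n$ observations. All the intermediate fields are $\preceq1$.

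One observation changes the field by at most $C\lambda^{-1/2}$, on a cube of volume $C/M$. Conditioning on that observation and using (11), we see that

$$\text{one observation changes } T \text{ by an amount}\ \preceq\sqrt M\,\lambda^{-1/2}M^{-1}=n^{-1/2}. \tag{16}$$

Hence $T_0-\mathcal J\preceq L\varepsilon$ given such counts, and (15) proves (b).

(c) The Gaussian pair $(\Theta,\widetilde V)$ lies in $\{|x|\le L^C,\ |y|\le L\}$ except with negligible probability. By (14), the total variation distance between $\Theta^*$ and $\Theta^G$ is small. On $\mathcal E$ we have $|\widehat a|\le C$. So (11) gives, conditionally on the data,
$$\mathcal I-\mu^*(0)-\Theta^*\preceq\varepsilon+\int|\widehat a-a|\,w .$$
The right side is small, because $\widehat a(t)-a(t)\preceq\lambda^{-1/2}$. Now apply (15). □

We next compare the two translations. We claim that

$$\mu^*(0)-\mu^P(0)-\beta\preceq\lambda^{-1/2}. \tag{17}$$

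Suppose first that the bootstrap noise is built from samples of sizes $N_1,N_2$, with the normalization unchanged. By (6), the mean of $\mu^*(0)$ is then $\mu^P(0)+\beta$. Lemma 3, applied conditionally with $\tau=\lambda^{-1/2}$, and (12) give
$$E^*|S^*(t)|^p-v(t)^{p/2}E|N|^p\preceq\lambda^{-1/2}.$$
So the left side of (17) is a sum of centred terms $\xi_j\preceq\lambda^{-1/2}\sqrt M\int_{D_j}w$, where $\xi_j$ depends only on the observations in $D_j^1$.

Since $F_r(D_j^1)\le C/M$, the cells can be divided into a bounded number of classes with the following property. Within a class, the cubes $D_j^1$ are disjoint, and their union has $F_r$-mass $\pi_r\le1/2$ for $r=1,2$. By (9), the sum over each class is $\preceq\lambda^{-1/2}$.

On such a union, the law of a sample of fixed size $n_r$ has a density with respect to that of the Poisson sample. At a configuration of $i$ points, this density equals
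$$P\{\mathrm{Poisson}(n_r(1-\pi_r))=n_r-i\}\big/P\{\mathrm{Poisson}(n_r)=n_r\},$$
which is at most $C$ by Stirling's formula. The bound for each class therefore holds for fixed sample sizes too, and (17) follows.

By Lemma 6 and (17), $|\Delta-d_K(\Gamma,\Gamma+\beta)|\le L^C\varepsilon$ except with negligible probability. Lemma 6(a) gives $d_K(\Gamma,\Gamma+\beta)\le C|\beta|+L^C\varepsilon$. Also $P(|\Gamma|\le C)\ge1/2$, so some interval of length $|\beta|$ has probability at least $c\min(1,|\beta|)$. This proves (7).

Finally, $\sqrt\lambda\,\Lambda^*(t)$ and $\sqrt\lambda\,(\Lambda(t)-E\Lambda(t))$ are centred compound Poisson variables with the same variance $v(t)$. Hence $\beta=0$ when $p=2$. Split each of them into sufficiently many iid summands and apply Lemma 3 with $\tau=\lambda^{-1/2}$. This gives (8).

Now let $f_1=f_2=f$ and use the weights (5). The pooled observations in $\Lambda^*$ form a Poisson process of intensity $(m+n)f$. Each point independently receives the coefficient $1/(nh^d)$ with probability $n/(m+n)$, and $-1/(mh^d)$ otherwise. By the thinning theorem, $\Lambda^*$ has the law of $\Lambda$. Since $E\Lambda=0$, we get $\beta=0$. □

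### PROOF OF COROLLARY 1

The exact p-value differs from $\widehat\pi$ by at most $\Delta$. Its distribution function differs from the uniform one by at most the largest atom of $I_{m,n}(p)$. That atom is at most $L^C\varepsilon$, by Lemma 6(a) and (b). Now apply (7). □

### PROOF OF THEOREM 3

Keep the preceding notation, with $w=f$. Put $\widehat S=S^*-M^{-1/2}V^*\cdot\widehat a$ and $\omega=f_{m+n}-Ef_{m+n}$. Then
$$\sqrt M\lambda^{p/2}\,\widetilde I_{m,n}(p)-\mathcal I=\sqrt M\int|\widehat S|^p\omega+\sqrt M\int|\widehat S|^p(Ef_{m+n}-f)=:R_1+R_2 .$$
In this proof, moments are taken over both the data and the weights. Bernstein's inequality gives $\widehat S(t)\preceq1$ and $\omega(t)\preceq\lambda^{-1/2}$. Both bounds also hold conditionally on any one observation. In particular, $R_2\preceq\sqrt M\int|Ef_{m+n}-f|$.

Replace $(Z_{ri},\delta_{ri})$ by an independent copy $(Z^\dagger,\delta^\dagger)$, and put
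$$\Pi(t)=|K_t(Z_{ri})|+|K_t(Z^\dagger)|+n_r^{-1}\sum_l|K_t(Z_{rl})| .$$
Then $\omega(t)$ changes by at most $C\lambda^{-1}\Pi(t)$. The field $\widehat S(t)$ changes by at most $C\lambda^{-1/2}(|\delta_{ri}|+|\delta^\dagger|+|\bar\delta_r|)\Pi(t)$, where $\bar\delta_r$ is the average weight in sample $r$. Each kernel in $\Pi$ has integral at most $C/M$. Conditioning on its centre and using (11), we see that $R_1$ changes by an amount $\preceq M^{-1/2}\lambda^{-1}$. Applying (9) to the Doob martingale gives $R_1-ER_1\preceq\lambda^{-1/2}$.

Next,
$$ER_1=\sqrt M\int\operatorname{Cov}\big(E^*|\widehat S(t)|^p,\omega(t)\big)\,dt,\qquad\operatorname{Var}\omega(t)\le Cv(t)/\lambda .$$
Rosenthal's inequality gives $E|\widehat S(t)|^{2p}\le Cv(t)$.

Where $v(t)\ge1/\lambda$, a better bound is available. Put
$$\widehat v^\circ=\operatorname{Var}^*\widehat S(t)=\operatorname{Var}^*S^*(t)-M^{-1}\sum_rs_r^2\widehat a_r^2,\qquad v^\circ=v-M^{-1}\sum_rs_r^2a_r^2\ge v/2 .$$
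Bernstein's inequality gives $\widehat v^\circ-v^\circ\preceq\sqrt{v/\lambda}$, and so $\sqrt{\widehat v^\circ}-\sqrt{v^\circ}\preceq\lambda^{-1/2}$. Given the data, $\widehat S(t)$ is a linear form in the weights with coefficients $O(\lambda^{-1/2})$. Lemma 3 therefore yields $E^*|\widehat S(t)|^p-(v^\circ)^{p/2}E|N|^p\preceq\lambda^{-1/2}$.

Thus the variance of $E^*|\widehat S(t)|^p$ is at most $C\min(v(t),1/\lambda)$ for every $t$, and $|ER_1|\le CH\sqrt M/\lambda$. Except with negligible probability,
$$|R_1+R_2|\le CH\sqrt M/\lambda+L^C\Big(\varepsilon+\sqrt M\int|Ef_{m+n}-f|\Big).$$
By Markov's inequality, the conditional probability that this fails is at most $\varepsilon$, outside a set of data of negligible probability. The theorem follows from (15), Lemma 6, (17) and (8). □

## Appendix

### PROOF OF LEMMA 3

The hypothesis implies $\sigma_i^2:=E\xi_i^2\le C\tau^2$. If $\sigma\le C\tau$, the claim follows from Rosenthal's inequality. Otherwise rescale so that $\sigma=1$ and every $\sigma_i^2\le1/2$.

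Let $\mathcal L$ be the class of locally absolutely continuous functions whose derivative grows at most polynomially. For $\phi\in\mathcal L$, Stein's equation $u'-xu=\phi-E\phi(N)$ has the solution
$$u(x)=e^{x^2/2}\int_{-\infty}^x(\phi(t)-E\phi(N))e^{-t^2/2}\,dt .$$
The functions $u$, $u'$ and $u''=\phi'+u+xu'$ grow at most polynomially.

Let $\xi_i^z$ be independent of everything else and have the zero-biased law of $\xi_i$ (Goldstein and Reinert (1997)). This law is defined by $E\xi_iF(\xi_i)=\sigma_i^2EF'(\xi_i^z)$. It follows that $E|\xi_i^z|^j\le C_j\tau^j$ and

$$E\phi(\xi)-E\phi(N)=\sum_i\sigma_i^2\,E\int_{\xi_i^z}^{\xi_i}u''(\xi-\xi_i+x)\,dx . \tag{18}$$

In particular, the left side is $O(\tau)$ for every $\phi\in\mathcal L$.

Now take $\phi(x)=|x|^p$. Then $u''$ is odd. It is the sum of a bounded monotone function, namely $\phi'$ truncated at $\pm p$, and a member of $\mathcal L$. Apply the Berry–Esseen theorem to the first part and the bound just proved to the second. This gives
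$$Eu''(\xi-\xi_i+x)=Eu''\big((1-\sigma_i^2)^{1/2}N+x\big)+O\big(\tau(1+|x|)^C\big).$$
The Gaussian expectation is an odd smooth function of $x$, so it is $O(|x|(1+|x|)^C)$. Since $\xi-\xi_i$ is independent of $(\xi_i,\xi_i^z)$, substitution in (18) gives the bound $O(\tau^2)$. □

### PROOF OF THEOREM 1

(i) By Lemma 6(b), it suffices to show that $\eta:=d_K(T(G^\circ),a+bN)\ge cM^{-1/2}$ for all real $a$ and $b>0$. We may assume that $\eta$ is below a small constant. Then Lemma 6(a) gives $b\ge c$. Markov's inequality gives $a\le C\sqrt M$, and $T(G^\circ)\ge0$ gives $a\ge2b$.

The variable $T(G^\circ)^{1/p}$ is the norm of a centred Gaussian element of a separable Banach space. By the inequality of Ehrhard (1983), the function $r\mapsto\Phi^{-1}(P\{T(G^\circ)^{1/p}\le r\})$ is concave. Put $r(z)=(a+bz)^{1/p}$. At $r(z)$, for $z=-1,0,1$, this function equals $z+O(\eta)$. Concavity therefore gives
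$$\frac{r(0)-r(-1)}{r(1)-r(0)}\le1+C\eta .$$
On the other hand, $r'(z-1)/r'(z)\ge(1+b/a)^{1-1/p}$ for $0\le z\le1$. Since $p>1$, it follows that $\eta\ge cb/a\ge cM^{-1/2}$.

(ii) Put $\kappa=\lceil\sqrt n\rceil$. Let $\mathcal L_i$ and $\mu_i$ be the law and the mean of $\mathcal J$ under $P_{i/\kappa}$, for $0\le i\le\kappa$. The bound (16) for the actual samples needs only $\lambda\ge1$. With the Efron–Stein inequality, it gives $\operatorname{Var}\mathcal J\le C$. By Chebyshev's inequality, there is a constant $A_4$ such that $|\mu_i-\mu_j|\ge A_4$ implies $d_K(\mathcal L_i,\mathcal L_j)\ge1/2$.

By Lemma 3 and Lebesgue's differentiation theorem, for $\vartheta=0,1$,
$$M^{-1/2}E_\vartheta\mathcal J=E|N|^p\Big\{\Big(1+\frac nm\Big)\int K^2\Big\}^{p/2}\int g_\vartheta^{p/2}w+o(1).$$
Hence $|\mu_\kappa-\mu_0|\ge c'\sqrt M$ for large $n$.

Let $\eta=\max_id_K(\mathcal L_i,\mathcal L_{i+1})$. If $\eta\le1/4$, then any run of at most $\lfloor1/(4\eta)\rfloor$ steps moves the mean by less than $A_4$. So $c'\sqrt M\le A_4(8\eta\kappa+1)$. In all cases, $\eta\ge c''\sqrt{M/n}=c''\lambda^{-1/2}$ for large $n$.

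Take two consecutive densities that attain $\eta$. Their $\chi^2$ divergence is at most $C/n$, so the two joint laws of the samples have total variation distance at most $1-c$. No value of $\widehat H$ is at distance less than $\eta/2$ from both null distribution functions. The two probabilities of an error of at least $\eta/2$ therefore add up to at least $c$. This is Le Cam's two-point argument, and it proves (ii). □
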